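# Lower Bounds for a Relaxation Method in Nonsmooth Binary Optimization: Random Starts Can Yield Random Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quality of the binary vectors returned by the difference-of-convex relaxation algorithm (DCRA) of Xiao, Qian and Pan for $\min_{x\in\{-1,1\}^n}f(Ax-b)$. The algorithm starts at a uniformly random point and uses a step size allowed by its convergence theory. Its rank, smoothing and penalty parameters are fixed as $n$ grows. We prove two lower bounds, each holding with probability $1-e^{-\Omega(n)}$.

The first concerns the Euclidean and squared losses, with $b$ small and the rows of $A^\top A-I$ of norm $O(n^{-1/2})$. If the penalty schedule avoids one exceptional value, DCRA essentially returns a hyperplane rounding of its own starting point. On an explicit instance of optimal value zero, it returns a nearly worst point of the cube.

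The second concerns the separable problem $\min\|x-b\|_1$ with all $|b_j|$ equal to a small constant. With small smoothing, any sufficiently small initial penalty and an accurately solved first subproblem, DCRA gets about half of the signs wrong.

## I. Introduction

This paper concerns the problem
$$\min_{x\in\{-1,1\}^n} f(Ax-b), \tag{1}$$
where $f$ is a convex and possibly nonsmooth loss. Xiao, Qian and Pan [1] lift (1) to a rank-one semidefinite program (SDP), penalize the rank, factorize the matrix variable and smooth $f$. Their algorithm, DCRA, has an optimality gap bound whose leading term is $n$ times the final penalty parameter [1, Theorem 2].

We ask whether that bound can be improved to a guarantee that beats a random guess. Three instances show that it cannot.

**Rounding a vector.** The problem $\min\|x-b\|_1$ is solved by $x=\operatorname{sign}(b)$.

**A linear system with a binary solution.** If $A$ is nonsingular and $b=Ax^\natural$ with $x^\natural$ binary, the unpenalized SDP solves $\min\|Ax-b\|$ exactly.

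**Maximum cut.** If $A$ is the unsigned incidence matrix of a graph, then $\|Ax\|^2$ is four times the number of uncut edges.

### A. Related Work

The penalty in [1] is globally exact by an error bound of Bi and Pan [3]. Qian and Pan [2] combined it with the Burer–Monteiro factorization [4] and bounded the objective value of the output. DCRA carries their scheme over to (1). These works give upper bounds, and we know of no published lower bound on the quality of DCRA's output.

For the factorization of linear SDPs, Waldspurger and Waters [5] and O'Carroll, Srinivas and Vijayaraghavan [6] construct spurious second-order critical points and local minimizers. Their results show that bad points exist. We follow the actual iteration from a random start through all penalty updates, and show that it reaches bad points with overwhelming probability.

Several of our tools are known. Hyperplane rounding is due to Goemans and Williamson [7]. The gradient flow of a quadratic form on a sphere is a normalized linear flow, as in Oja's rule [8], and it generically has two antipodal attractors (see [11]). Such flows preserve Tyler's angular central Gaussian laws [9], a fact that Li [10] uses for multi-particle Oja flows. Our comparison of particles with a flow of measures follows Dobrushin [12]. The additional difficulties here are one rapidly moving column, an asymptotically degenerate leading eigenvector at the start, and an unbounded time horizon.

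### B. Contributions

All results assume a uniformly random start and a step size allowed in [1]. The rank, smoothing and penalty parameters do not depend on $n$.

First, we describe the output for the Euclidean and squared losses when $b$ is small and $A^\top A-I$ has rows of norm $O(n^{-1/2})$ (Theorem 1). The description holds for all tolerances, provided the penalty schedule avoids one value. Under this proviso, DCRA can return a nearly worst point, and it cuts about half of the edges of every dense regular graph (Corollary 1).

Second, we treat the $\ell_1$ loss with $A=I$ and $|b_j|=c$ (Theorem 2). We require $0<c\le1/4$ and $c+\delta\le1/\sqrt m$, where $m$ is the rank and $\delta$ is the smoothing parameter. For every sufficiently small initial penalty, an accurately solved first subproblem finds almost all of the optimal signs. Nevertheless, the returned vector is nearly orthogonal to the optimum.

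### C. Organization

Section II fixes notation. Sections III and IV recall the model and the algorithm. Section V states the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the all-ones vector, and $\operatorname{avg}$ for the average over $j=1,\dots,n$. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. Put $\mathcal N(v)=v/\|v\|$ and, for unit $v$, put $\Pi_v=I-vv^\top$. Expanding the squares gives
$$\|\mathcal N(v)-\mathcal N(v')\|\le\frac{\|v-v'\|}{\sqrt{\|v\|\,\|v'\|}}. \tag{2}$$

The Moreau envelope of $f$ is
$$\operatorname{env}_{\delta f}(z)=\min_{z'}\Big\{f(z')+\frac{\|z-z'\|^2}{2\delta}\Big\}.$$
The envelope of the absolute value is the Huber function $h$. It equals $z^2/(2\delta)$ for $|z|\le\delta$ and $|z|-\delta/2$ otherwise.

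The letters $C$ and $\kappa$ denote positive constants that are independent of $n$ and may change from line to line. A subscript $T$ marks dependence on a time horizon $T$.

## III. Reformulation

Let $p=n+1$ and $m\ge2$. Let $\mathcal S$ be the set of $m\times p$ matrices $V=[u,v_1,\dots,v_n]$ with unit columns. Write
$$y_j=\langle u,v_j\rangle,\qquad F(y)=\operatorname{env}_{\delta f}(Ay-b),\qquad \widetilde f(V)=F(y).$$
The smoothed penalty problem of [1] is
$$\min_{V\in\mathcal S}\ \Phi_\rho(V):=\widetilde f(V)+\rho\,(p-\|V\|^2). \tag{3}$$

If $q$ is a unit leading eigenvector of $VV^\top$, the rank-one projection used in [1] is $V^\top q$. The following definition covers its signs, under either global sign and any treatment of ties.

**Definition 1.** A vector $x\in\{-1,1\}^n$ is a *rounding* of $V$ if $x_j\langle q,v_j\rangle\ge0$ for all $j$, for some unit leading eigenvector $q$ of $VV^\top$. It is a *hyperplane pattern* of the starting point $V^0$ if $x_j\langle a,v_j^0\rangle\ge0$ for all $j$, for some unit vector $a$.

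The loss reads the columns along $u$, whereas the output reads them along $q$. Our lower bounds arise because the signs along $q$ can settle without being informed by the loss.

## IV. Algorithmic Framework

DCRA solves (3) approximately, replaces $\rho$ by $\min\{\sigma\rho,\rho_{\max}\}$, and repeats. Here $\sigma>1$ and $\rho_0\le\rho_{\max}\le\infty$. With $g=\nabla F(y)$, the closed-form inner step of [1] is
$$
\begin{aligned}
v_j^+&=\mathcal N(G_j),& G_j&=Lv_j-g_ju+2\rho\langle q,v_j\rangle q,\\
u^+&=\mathcal N(G_0),& G_0&=Lu-\textstyle\sum_j g_jv_j+2\rho\langle q,u\rangle q.
\end{aligned}\tag{4}
$$
We let $\mathcal N(0)$ be any unit vector. A subproblem ends when $\|V^+-V\|_F\le\epsilon_v$ or when the iteration cap $l_{\max}$ is reached.

We number all inner steps consecutively and write $\rho_l$ for the penalty at step $l$. Thus $\rho_l\le\rho_{l+1}\le\sigma\rho_l$.

The analysis in [1] takes $L$ to be at least the Lipschitz constant of $\nabla\widetilde f$. We use only the consequence
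$$\widetilde f(V')\le\widetilde f(V)+\langle\nabla\widetilde f(V),V'-V\rangle+\tfrac L2\|V'-V\|_F^2\qquad(V,V'\in\mathcal S), \tag{5}$$
and call such an $L$ *admissible*. Throughout, $v_1^0,\dots,v_n^0$ are independent with law $\omega$, and $u^0$ is arbitrary.

**Lemma 1.** Suppose $F\ge0$ and $L$ is admissible. Each step with $G_1,\dots,G_n\ne0$ satisfies
$$\Phi_\rho(V)-\Phi_\rho(V^+)\ge\sum_{j=1}^n\frac{\|\Pi_{v_j}G_j\|^2}{2\|G_j\|}.$$
Moreover, the following two quantities are nonincreasing along the whole run:
$$\Psi_l=\frac{\Phi_{\rho_l}(V^l)}{n\rho_l},\qquad \Theta_l=\frac{\widetilde f(V^l)-\rho_l\,(\|V^l\|^2-p/m)}{n}.$$

Put $E=A^\top A-I$, and assume that its rows have norm at most $K/\sqrt n$, where $K\ge1$. Let $\mathcal W$ consist of these rows and $e/n$. The *discrepancy* of the start is
$$\zeta=\max_{w\in\mathcal W}\ \sup_{\chi\ 1\text{-Lipschitz}}\Big|\sum_j w_j\Big(\chi(v_j^0)-\int\chi\,d\omega\Big)\Big|.$$

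**Lemma 2.**

(i) For each $\eta>0$ there is $\kappa=\kappa(\eta,m,K)>0$ such that $\Pr(\zeta>\eta)\le e^{-\kappa n}$ for large $n$.

(ii) Suppose $\zeta=o(1)$. Uniformly in the unit vector $a$, only $o(n)$ indices satisfy $|\langle a,v_j^0\rangle|\le o(1)$. If $x\in\{-1,1\}^n$ differs from a hyperplane pattern in $o(n)$ coordinates, then $\|Ex\|_\infty=o(1)$.

## V. Lower Bound Analysis

We begin with the losses $f(z)=\sqrt n\,\|z\|$ and $f(z)=\|z\|^2$. For both, $F(y)=n\varphi(r)$ with $r=\|Ay-b\|^2/n$. The function $\varphi$ is $h(\sqrt r)$ for the first loss and $r/(1+2\delta)$ for the second. Set $\gamma=2\varphi'$, so that
$$\gamma(r)=\frac1{\max\{\sqrt r,\delta\}}\qquad\text{or}\qquad\gamma(r)=\frac2{1+2\delta},$$
respectively. In both cases $\varphi$ is concave, $\varphi(0)=0$, and $r\gamma(r)$ is nondecreasing.

**Theorem 1.** Let $f$ be one of these two losses. Fix $K,m,\delta,\sigma,\rho_0,\rho_{\max}$, and suppose that
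$$\min\{\sigma^i\rho_0,\rho_{\max}\}\ne\tfrac12\gamma(1/m)\quad\text{for all } i\ge0. \tag{6}$$
For each $\eta>0$ there are $\theta,\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, let every row of $A^\top A-I$ have norm at most $K/\sqrt n$, and let
$$\|b\|\le\theta\sqrt n,\qquad\|A^\top b\|_\infty\le\theta.$$
Then the following holds with probability at least $1-e^{-\kappa n}$, for every admissible $L$ and all tolerances and iteration caps. Every rounding $x$ of every iterate differs from a hyperplane pattern of $V^0$ in at most $\eta n$ coordinates, and
$$\big|\,\|Ax-b\|^2-n\,\big|\le\eta n.$$

For comparison, the mean of $\|Ax-b\|^2$ over the cube is $n+\|b\|^2+O(\sqrt n)$.

**Corollary 1.** Fix the loss and parameters as in Theorem 1, and let $\eta>0$. Each statement below holds for every rounding $x$ of every iterate, with probability $1-e^{-\Omega(n)}$.

(i) Let $x^\natural\in\{-1,1\}^n$, and let $\vartheta\ge0$ be small enough in terms of $\eta$ and the parameters. Take
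$$A=I-\frac{1-\vartheta}{n}\,x^\natural x^{\natural\top},\qquad b=\vartheta x^\natural.$$
Then the optimal value is zero, but
$$f(Ax-b)\ge(1-\eta)\max_{z\in\{-1,1\}^n}f(Az-b).$$

(ii) Fix $\alpha>0$. Let $A$ be $d^{-1/2}$ times the unsigned edge–vertex incidence matrix of a $d$-regular graph with $d\ge\alpha n$, and let $b=0$. Then $x$ cuts at most a fraction $\frac12+\eta$ of the edges, even if the graph is bipartite.

In (i), the choice $\vartheta=0$ gives one family of instances that works for all parameters satisfying (6). If $\vartheta>0$, then $A$ is nonsingular, and the unique solution of the unpenalized SDP is the lift of $x^\natural$.

The bound on $b$ in Theorem 1 depends on $\rho_0$. In the next theorem the size of $b$ is fixed first, and $\rho_0$ may then be any sufficiently small constant.

**Theorem 2.** Fix $m\ge2$, $0<c\le1/4$ and $\delta>0$ with $c+\delta\le1/\sqrt m$. Let $f=\|\cdot\|_1$, $A=I$ and $b=cx^\natural$, where $x^\natural\in\{-1,1\}^n$. There is $\bar\rho=\bar\rho(m,c,\delta)>0$ with the following property.

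For each $\rho_0\in(0,\bar\rho]$ and $\eta>0$ there are $\kappa>0$ and $n_0$ such that, if $n\ge n_0$, $L$ is admissible, and
$$L\epsilon_v\le\kappa\sqrt n,\qquad l_{\max}\ge L/\kappa, \tag{7}$$
then with probability at least $1-e^{-\kappa n}$:

(i) At some iterate of the first subproblem, $\operatorname{sign}(y_j)=x_j^\natural$ for at least $(1-\eta)n$ indices.

(ii) From the end of the first subproblem on, every rounding $x$ of every iterate satisfies $|\langle x,x^\natural\rangle|\le\eta n$.

On the cube, $\|x-b\|_1=n-c\langle x,x^\natural\rangle$, so the optimality gap in (ii) is at least $c(1-\eta)n$. Condition (7) is mild: $L\|V^+-V\|_F$ is initially at least of order $\sqrt n$, and each $v_j$ needs order $L$ steps to move a constant distance.

**Remark 1.** The failure in Theorem 2 comes from the lift. Take $x^\natural=e$, and run projected gradient steps of size $1/L\le\delta$ on $F(y)-\rho\|y\|^2$ over $[-1,1]^n$. If $2\rho_0<\min\{1,c/\delta\}$, each nonpositive coordinate gains at least $\kappa/L$ per step at $\rho=\rho_0$. Positive coordinates stay positive for every $\rho$. Hence this unlifted method has the optimal signs permanently after $O(L)$ steps, from every start.

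The proof of Theorem 2 compares the first subproblem with a flow in which $u$ does not move. Take $x^\natural=e$ and $\rho=\rho_0\le1$. Set
$$U_u(v)=h(\langle u,v\rangle-c),\qquad Z_{u,q}(v)=-\nabla U_u(v)+2\rho\langle q,v\rangle\Pi_vq,$$
where $\nabla U_u(v)=h'(\langle u,v\rangle-c)\Pi_vu$ is the gradient on the sphere. Then $\Pi_{v_j}G_j=Z_{u,q}(v_j)$.

Let $k$ be a unit vector, and let $\tilde q(t)\perp k$ be a measurable path with $\|\tilde q(t)\|\le1$. The *reference flow* $Y_t$ is the flow of $Z_{k,\tilde q(t)}$. Let $\nu_t$ be the image of $\omega$ under $Y_t$, and write $y=\langle k,v\rangle$.

**Lemma 3.** Let $m,c,\delta$ be as in Theorem 2. For all small $\rho$, the following hold with constants depending only on $m,c,\delta$:

(i) $\int\operatorname{dist}(y,[0,c])\,d\nu_t\le Ce^{-\kappa t}$;

(ii) $\int y^2d\nu_t\le1/m-\kappa\min\{t,1\}$.

Given $t_0>0$, if $\rho$ is also small in terms of $t_0$, then:

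(iii) for every $T$ there is $\kappa_T>0$ such that
$$\int(U_u-U_k)\,d\nu_t\ge\kappa_T\|u-k\|^2$$
for all $t\in[t_0,T]$ and all unit $u$ with $\|u-k\|\le\kappa_T$.

Below, the iterate at *time* $t$ is the one with index $\lfloor tL\rfloor$.

**Proposition 1.** There are $t_0,\bar\rho>0$, depending only on $m,c,\delta$, such that the following holds for each fixed $\rho_0\in(0,\bar\rho]$. Consider runs on the instance of Theorem 2 with $x^\natural=e$, admissible $L$, and
$$n\to\infty,\qquad\zeta\to0,\qquad L\epsilon_v/\sqrt n\to0,\qquad l_{\max}/L\to\infty.$$
For every fixed $T$, the first subproblem eventually lasts beyond time $T$. With $k=u(t_0)$ and $\tilde q(t)=\Pi_kq(t)$, we have, uniformly on $[t_0,T]$,
$$\|u(t)-k\|+|\langle q(t),k\rangle|+\max_j\|v_j(t)-Y_t(v_j^0)\|=o(1).$$

## VI. Conclusion

On the instances above, randomly initialized DCRA has an optimality gap of order $n$. The gap can be almost the entire range of the objective. Since the exceptional probabilities are exponentially small, polynomially many independent restarts do not help.

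We do not treat parameters that vary with $n$, starts computed from the data, or steps that violate (5). The Gaussian instances tested in [1] lie outside both theorems. The results also do not cover the lifts in [2], whose objectives use the whole matrix $V^\top V$ and not just its first row.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Delta=V^+-V$ and $G=[G_0,\dots,G_n]$. The matrix $-2qq^\top V$ is a supergradient of the concave function $-\|V\|^2$. Since the columns have unit norm, $\langle V,\Delta\rangle=-\frac12\|\Delta\|_F^2$. Hence (5) gives
$$\Phi_\rho(V^+)-\Phi_\rho(V)\le\langle LV-G,\Delta\rangle+\tfrac L2\|\Delta\|_F^2=-\langle G,\Delta\rangle=-\tfrac12\sum_{j=0}^n\|G_j\|\|\Delta_j\|^2.$$
The first claim follows from $\|\Delta_j\|\ge\|\Pi_{v_j}G_j\|/\|G_j\|$.

Thus neither $\Psi$ nor $\Theta$ increases during a step. Raising $\rho$ does not increase them either, because $F\ge0$ and $\|V\|^2\ge p/m$. ∎

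*Proof of Lemma 2.* (i) The 1-Lipschitz functions of mean zero are bounded by 2 and form a compact set in the uniform norm. Every $w\in\mathcal W$ has $\|w\|_1\le K$, so it suffices to control a finite $\eta/(2K)$-net of this set. For each function in the net and each $w$, Hoeffding's inequality bounds the probability of a deviation $\eta/2$ by $2e^{-\eta^2n/(32K^2)}$. A union bound finishes the proof.

(ii) Testing with a $1/s$-Lipschitz bump shows that the fraction of indices with $|\langle a,v_j^0\rangle|\le s$ is at most $Cs+\zeta/s$. This gives the first claim.

For the second, let $a$ define the hyperplane pattern, and let $\chi$ be $\langle a,\cdot\rangle/s$ clipped to $[-1,1]$. This function is odd, so $|\sum_jw_j\chi(v_j^0)|\le\zeta/s$. If $s\to0$ slowly, then $x_j=\chi(v_j^0)$ for all but $o(n)$ indices. The Cauchy–Schwarz inequality now gives $\langle w,x\rangle=o(1)$ uniformly in $w\in\mathcal W$. ∎

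## Appendix B. Proofs of Theorem 1 and Corollary 1

By Lemma 2(i) and an argument by contradiction, it suffices to consider deterministic sequences of runs along which $n\to\infty$ and
$$\zeta+\|b\|/\sqrt n+\|A^\top b\|_\infty\to0.$$
We may pass to subsequences. We show that all roundings are uniformly within $o(n)$ coordinates of hyperplane patterns. Lemma 2(ii) then gives $\|Ax-b\|^2=n+o(n)$.

We first check that $L\to\infty$. Let $z$ be a hyperplane pattern and let $k,k'$ be orthonormal. Apply (5) with $v_j=z_jk'$, moving $u$ from $k$ to $\pm k'$. Averaging the two inequalities gives
$$L\ge\tfrac12\big(F(z)+F(-z)\big)-F(0)=n\big(\varphi(1)-o(1)\big).$$

At a given step, write $\gamma=\gamma(r)$ and
$$\xi=Ey-A^\top b,\qquad H=-\gamma uu^\top+2\rho qq^\top,\qquad B=I+H/L.$$
Then (4) becomes
$$v_j^+=\mathcal N\big(Bv_j-(\gamma/L)\xi_ju\big). \tag{8}$$
We have $\|Ez\|_\infty\le K\|z\|/\sqrt n$ for all $z$, and $\|E\|\le K$. Whenever $\|\xi\|_\infty=o(1)$, we have $r=\operatorname{avg}y_j^2+o(1)$.

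**Step 1: the initial segment.** Define
$$M_l=B_{l-1}\cdots B_0,\qquad\tau_l=\sum_{i<l}\rho_i/L,\qquad d_l=\max_j\|v_j^l-\mathcal N(M_lv_j^0)\|.$$
The eigenvalues of $B_l$ lie in $[1-C/L,\,1+2\rho_l/L]$. So for $\tau_l\le T$, the condition number $\operatorname{cond}(M_l)$ is at most $C_T$.

The function $v\mapsto\langle u,\mathcal N(M_lv)\rangle$ is odd and, by (2), $\operatorname{cond}(M_l)$-Lipschitz. Therefore
$$\|\xi\|_\infty\le Kd_l+\operatorname{cond}(M_l)\,\zeta+o(1).$$
By (2) and (8), $d_{l+1}\le(1+C\rho_l/L)d_l+o(1)/L$ for $\tau_l\le T$. Hence $d_l=o(1)$ on this range. Letting $T_n\to\infty$ slowly, we obtain
$$\operatorname{cond}(M_l)(d_l+\zeta)=o(1),\qquad\|\xi\|_\infty=o(1)\qquad(\tau_l\le T_n). \tag{9}$$

Suppose that a rounding of such an iterate disagrees at index $j$ with the sign of $\langle M_l^\top q,v_j^0\rangle$. Then
$$|\langle\mathcal N(M_l^\top q),v_j^0\rangle|\le\operatorname{cond}(M_l)\,d_l.$$
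By Lemma 2(ii), there are $o(n)$ such indices. This proves the claim for $\tau_l\le T_n$, so we may assume that the run continues past this range.

**Step 2: two clusters form.** The sum of $\min\{1,\rho_l/L\}$ over the steps with $\tau_l\le T_n$ tends to infinity. Indeed, if all these steps have $\rho_l/L\le\sqrt{T_n}$, the sum is at least $\sqrt{T_n}$. Otherwise, since $\rho_0/L\to0$ and $\rho_{l+1}\le\sigma\rho_l$, at least $\log_\sigma\sqrt{T_n}$ of its terms equal one.

Since $\|G_j\|\le L+C\rho_l$, Lemma 1 gives
$$\Psi_l-\Psi_{l+1}\ge\kappa\min\{1,\rho_l/L\}\operatorname{avg}\|\Pi_{v_j}G_j/\rho_l\|^2.$$
Also $\Psi_0=O(1)$ and $\Psi_l\ge0$. By (9), there is therefore an index $l_0$ with $\tau_{l_0}\le T_n$ at which
$$\operatorname{avg}\|\Pi_{v_j}Hv_j/\rho\|^2=o(1). \tag{10}$$

Pass to a subsequence along which $u,q,r,1/\rho$ and $M/\|M\|$, all taken at $l_0$, converge. In this step, $u,q,r,\gamma$ and $\rho\in(0,\infty]$ denote the limits.

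Let $M_\infty\ne0$ be the limiting matrix and let $W$ be its range. By (9), the empirical law of the $v_j$ converges to the law $\nu$ of $\mathcal N(M_\infty v)$ with $v\sim\omega$. The support of $\nu$ is the unit sphere of $W$. Since $q$ is a leading eigenvector of $\int vv^\top d\nu$, we have $q\in W$.

By (10), every nonzero vector of $W$ is an eigenvector of
$$\widehat H=-(\gamma/\rho)uu^\top+2qq^\top.$$
Thus $W$ lies in the eigenspace that contains $q$. If $\rho=\infty$ or $u\perp q$, this eigenspace is $\operatorname{span}q$.

Otherwise $\widehat Hq\parallel q$ forces $u=\pm q$. Then $r=\lim\|V\|^2/n$. Since $\Theta_{l_0}\le\Theta_0\to\varphi(1/m)$, the concave function $\psi(s)=\varphi(s)-\rho s$ satisfies
$$\psi(r)\le\psi(1/m).$$
If $\psi'(r)=0$, then both $r$ and $1/m$ maximize $\psi$. This gives $2\rho=\gamma(1/m)$, which contradicts (6) because the penalty values form a closed set. Hence $\gamma\ne2\rho$, the eigenspace is again $\operatorname{span}q$, and $r=1$. Finally, $\psi(1)\le\psi(1/m)$ rules out $\psi'(1)>0$, so $2\rho>\gamma(1)$.

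In every case $W=\operatorname{span}q$, and
$$\Psi_{l_0}=o(1)\qquad\text{or}\qquad\lim2\rho_{l_0}>\gamma(1). \tag{11}$$
The first alternative holds when $u\perp q$.

**Step 3: the clusters persist.** Let $s$ be the rounding at $l_0$ given by $q_{l_0}$, and put $w_j=s_js\!\!\!\!\phantom{s}\,v_j$, that is, $w_j=s_jv_j$. By Steps 1 and 2 and Lemma 2(ii), there are a set $J$ and a positive $\varepsilon=o(1)$ that bounds each of
$$\max_{j\in J}\|w_j^{l_0}-q_{l_0}\|,\qquad\sqrt{1-|J|/n},\qquad\|Es\|_\infty,\qquad\|A^\top b\|_\infty.$$
Set $a_{l_0}=q_{l_0}$ and $a_{l+1}=\mathcal N(B_la_l)$. For $l\ge l_0$, define
$$D=\Big(\frac1n\sum_{j\in J}\|w_j-a\|^2\Big)^{1/2},\qquad\bar d=\max_{j\in J}\|w_j-a\|.$$
We prove by induction that $D\le C_1\varepsilon$ and $\bar d\le C_2\varepsilon$, with constants chosen below.

Under these bounds, $VV^\top/n=aa^\top+o(1)$, so $q=\pm a+o(1)$. Put $t_j=\langle u,w_j-a\rangle$ for $j\in J$. Then
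$$\xi_i=\sum_{j\in J}E_{ij}s_jt_j+O(\varepsilon),$$
with an implied constant independent of $C_1,C_2$. In particular, $\|\xi\|_\infty=o(1)$ and $r=\langle u,a\rangle^2+o(1)$.

In the first case of (11), concavity of $\varphi$ and Lemma 1 give
$$r\gamma(r)\le2\varphi(r)\le2\rho_l\Psi_{l_0}=o(\rho_l).$$
In the second case, $r\gamma(r)\le\gamma(1)+o(1)$. Either way, $\gamma\langle u,a\rangle^2\le(2-2\kappa)\rho_l$ for a fixed $\kappa>0$.

Consider the vectors $Bw_j-(\gamma/L)s_j\xi_ju$ and $Ba$, whose normalizations are $w_j^+$ and $a^+$. Taking inner products with $w_j$ and $a$ shows that both have norm at least $1+\kappa\rho_l/L$. Their difference is
$$(w_j-a)-\frac\gamma L(Qt)_j\,u+\frac{2\rho_l}L\langle q,w_j-a\rangle q+O(\varepsilon/L),$$
where $Q=\big(s_is_j(A^\top A)_{ij}\big)_{i,j\in J}$.

The first two terms leave the components orthogonal to $u$ unchanged and replace $t$ by $(I-\gamma Q/L)t$. This map is nonexpansive, because $0\preceq Q\preceq(1+K)I$ and $L\to\infty$. Also $(Qt)_j=t_j+O(D)$. For the third term, $\langle w_j+a,w_j-a\rangle=0$ gives $|\langle q,w_j-a\rangle|=o(1)\|w_j-a\|$. Hence (2) yields
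$$
\begin{aligned}
\Big(1+\frac{\kappa\rho_l}L\Big)D^+&\le\Big(1+\frac{\kappa\rho_l}{2L}\Big)D+\frac{C\varepsilon}L,\\
\Big(1+\frac{\kappa\rho_l}L\Big)\bar d^{\,+}&\le\Big(1+\frac{\kappa\rho_l}{2L}\Big)\bar d+\frac{C(D+\varepsilon)}L.
\end{aligned}
$$
The induction closes with $C_1=1+2C/(\kappa\rho_0)$ and $C_2=1+2C(C_1+1)/(\kappa\rho_0)$. Thus every later rounding agrees on $J$ with $s$ or with $-s$. ∎

*Proof of Corollary 1.* In (i), $Ax^\natural=b$ and $E=-(1-\vartheta^2)x^\natural x^{\natural\top}/n$, so we may take $K=1$. Also $\|b\|=\vartheta\sqrt n$ and $\|A^\top b\|_\infty=\vartheta^2$. On the cube, $\|Az-b\|\le(1+\vartheta)\sqrt n$. Apply Theorem 1 with a smaller $\eta$.

In (ii), $E$ is the adjacency matrix divided by $d$, so we may take $K=\alpha^{-1/2}$. The quantity $\|Ax\|^2/n$ is twice the fraction of uncut edges. ∎

## Appendix C. Proof of Lemma 3

The reference flow commutes with the reflection $R=2kk^\top-I$, so $\nu_t$ is $R$-invariant. The field is $C$-Lipschitz, so the density of $\nu_t$ with respect to $\omega$ lies in $[e^{-Ct},e^{Ct}]$. The two breakpoints $c\pm\delta$ of $h'(\cdot-c)$ lie in $[-1/\sqrt2,1/\sqrt2]$. Hence
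$$\nu_t\big(\operatorname{dist}(y,\{c-\delta,c+\delta\})\le s\big)\le C_Ts\qquad(t\le T). \tag{12}$$

Along the flow,
$$\dot y=-(1-y^2)h'(y-c)-2\rho\langle\tilde q,v\rangle^2y. \tag{13}$$
Moreover, $\Pi_kY_t(v)$ is a positive multiple of $M_t\Pi_kv$, where $M_t$ acts on $k^\perp$ and solves
$$\dot M_t=2\rho\,\tilde q\tilde q^\top M_t,\qquad M_0=I. \tag{14}$$
The singular values of $M_t$ lie in $[1,e^{2\rho t}]$.

**Part (i).** By (13), the interval $[0,c]$ is invariant. Outside $[0,c+\delta]$, the coordinate $\operatorname{artanh}y$ moves toward that interval at speed at least $\kappa_1=\min\{1,c/\delta\}$. Inside $[0,c+\delta]$, the excess $(y-c)_+$ decays exponentially.

Points that start with $|\operatorname{artanh}y|\le\kappa_1t/2$ therefore arrive in $[0,c+\delta]$ by time $t/2$. The remaining points have $\omega$-measure at most $Ce^{-\kappa t}$. This proves (i).

**A reduction for (iii).** Let $u=k\cos s+z\sin s$ with $z\perp k$ a unit vector. Taylor expansion, $R$-invariance and (12) give
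$$\int(U_u-U_k)\,d\nu_t=\tfrac12s^2Q_t(z)+O_T(|s|^3),$$
where
$$Q_t(z)=\int\big(h''(y-c)\langle z,v\rangle^2-y\,h'(y-c)\big)\,d\nu_t.$$
It suffices to bound $Q_t(z)$ below by a positive constant on $[t_0,T]$.

**Large times.** Since $c^2<1/m$, part (i) gives (ii) for $t\ge T_1$, with $T_1$ independent of $\rho$.

For $\rho<1/4$, (13) shows that the band $|y-c|<\delta$ is invariant. On this band, $h''=1/\delta$ and $1-y^2\ge1/2$. Given the initial value of $y$, the initial direction $\mathcal N(\Pi_kv)$ is uniform. By (14), the points starting in the band thus contribute at least $\kappa e^{-4\rho t}$ to the first term of $Q_t(z)$.

Also $y\,h'(y-c)\le C\operatorname{dist}(y,[0,c])$. By (i),
$$Q_t(z)\ge\kappa e^{-4\rho t}-Ce^{-\kappa't}.$$
For $\rho\le\kappa'/8$, this is at least $\frac\kappa2e^{-4\rho t}$ for $t\ge T_1$, after enlarging $T_1$ independently of $\rho$.

**Bounded times with $\rho=0$.** The spherical Laplacian of $U_k$ is
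$$D(y)=(1-y^2)h''(y-c)-(m-1)\,y\,h'(y-c).$$
By axial symmetry, $(m-1)Q_t(z)=\int D\,d\nu_t$.

Put $y_-=\min\{0,c-\delta\}$ and $y_+=c+\delta$, so that $|y_\pm|\le1/\sqrt m$. Outside $[y_-,y_+]$,
$$D(y)=-(m-1)|y|,\qquad\dot y=-(1-y^2)\operatorname{sign}y.$$
Inside $(y_-,y_+)$ we have $D>0$. Indeed, $D=(m-1)y$ for $0<y<c-\delta$, and on the band
$$D\ge(m-1)\Big(\frac1{m\delta}-\frac1{\sqrt m}\Big)>0.$$

By Liouville's formula, the density of $\nu_t$ is $\pi_t(y)=\exp\int_0^tD(y(-s))\,ds$, where $y(-s)$ is the backward orbit of $y$. Outside $(y_-,y_+)$ it equals $\Lambda_t(|y|)$, where
$$\Lambda_t(a)=\exp\Big(-(m-1)\int_0^t\tanh(\operatorname{artanh}a+s)\,ds\Big).$$
For $t>0$, this function is strictly decreasing in both $a$ and $t$.

A backward orbit from $(y_-,c)$ first spends positive time where $D>0$. If it leaves that interval, it then follows the backward orbit of $y_-$. Thus $\pi_t>\Lambda_t(|y_-|)$ on $(y_-,c)$. In the same way, $\pi_t>\Lambda_t(y_+)$ on $(c,y_+)$.

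It follows that $\pi_t-\Lambda_t(1/\sqrt m)$ has the sign of $1/m-y^2$. Since $\int(y^2-1/m)\,d\omega=0$,
$$\int(y^2-1/m)\,d\nu_t=\int(y^2-1/m)\big(\pi_t-\Lambda_t(1/\sqrt m)\big)\,d\omega<0\qquad(t>0).$$
The derivative of the left side at $t=0$ is $-2\int y(1-y^2)h'(y-c)\,d\omega$. Pairing $y$ with $-y$ shows that it is negative. Hence (ii) holds on $[0,T_1]$.

Similarly, $D$ has the sign of $\pi_t-\Lambda_t(|y_-|)$ on $\{y<c\}$, and the sign of $\pi_t-\Lambda_t(y_+)$ on $\{y>c\}$. Its $\omega$-integral over each of these caps is zero, because $\nabla U_k=0$ on their common boundary. Hence $Q_t(z)>0$ for $t>0$. By continuity, $Q_t(z)$ has a positive minimum on $[t_0,T_1]$.

**Bounded times with small $\rho$.** On $[0,T_1]$, the flow differs from the flow with $\rho=0$ by at most $C\rho t$. Thus $\int y^2d\nu_t$ changes by at most $C\rho t$. By (12), $Q_t(z)$ changes by at most $C\rho$. Both bounds survive for small $\rho$. ∎

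## Appendix D. Proof of Proposition 1

Take all $v_j$ equal, with $\langle u,v_j\rangle=c$, and rotate $u$ slightly toward them. Then (5) gives $L\ge n(1-c^2)/\delta\ge5n/4$. Since $|g_j|\le1$, it follows that
$$\langle G_0,u\rangle\ge L-n\ge L/5. \tag{15}$$

**Step 1: the driven flow.** Let $X_t$ be the flow of $Z_{u(t),q(t)}$, and let $\mu_t$ be the image of $\omega$ under $X_t$. The density of $\mu_t$ lies in $[e^{-Ct},e^{Ct}]$.

By (4), $v_j^+=v_j+Z_{u,q}(v_j)/L+O(L^{-2})$. Hence $v_j(t)=X_t(v_j^0)+o(1)$ on bounded time intervals within the first subproblem. Column averages of uniformly Lipschitz functions therefore equal their $\mu_t$-integrals up to $o(1)$.

By symmetry,
$$\int\nabla U_u\,d\omega=-\lambda u,\qquad\lambda:=-\int(1-y^2)h'(y-c)\,d\omega>0. \tag{16}$$
The penalty part of $Z_{u,q}$ is odd in $v$, so Jensen's inequality gives $\int\|Z_{u,q}\|^2d\mu_t\ge e^{-Ct}\lambda^2$. Thus $\|V^+-V\|_F\ge\kappa_T\sqrt n/L>\epsilon_v$ up to time $T$, and the first subproblem lasts beyond $T$.

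**Step 2: an energy inequality.** Split a step into a move of $u$ followed by a move of the $v_j$. Put $\Delta=u^+-u$. By (5), (15) and the computation in Lemma 1, the first move changes $\operatorname{avg}U_u(v_j)$ by at most
$$\big(2\rho\|\Delta\|-L\|\Delta\|^2/10\big)/n.$$
The second move changes it by
$$L^{-1}\operatorname{avg}\langle\nabla U_u,Z_{u,q}\rangle(v_j)+O(\|\Delta\|/L+L^{-2}).$$
Since $L\ge n$, maximizing over $\|\Delta\|$ shows that the terms other than this average sum to at most $C/(nL)$.

For any fixed unit vector $k$, the quantity $\operatorname{avg}U_k(v_j)$ changes by $L^{-1}\operatorname{avg}\langle\nabla U_k,Z_{u,q}\rangle(v_j)+O(L^{-2})$. At time zero, the averages of $U_u$ and $U_k$ differ by $o(1)$. Summing and subtracting gives, uniformly in $k$ and $t\le T$,
$$\int(U_{u(t)}-U_k)\,d\mu_t\le\int_0^tP(s)\,ds+o(1), \tag{17}$$
where
$$P(s)=\int\langle\nabla U_{u(s)}-\nabla U_k,\ Z_{u(s),q(s)}\rangle\,d\mu_s.$$

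**Step 3: comparison with the reference flow.** Let $k=u(t_0)$, with $t_0\le1$ to be chosen. Put
$$\alpha=\|u-k\|,\qquad\beta=|\langle q,k\rangle|,\qquad d(t)=\sup_v\|X_t(v)-Y_t(v)\|.$$
Gronwall's inequality gives
$$d(t)\le Ce^{Ct}\int_0^t(\alpha+\rho\beta)\,ds. \tag{18}$$

By $R$-invariance, $k$ is an eigenvector of $\Sigma=\int vv^\top d\nu_t$, with eigenvalue $\int y^2d\nu_t$. The matrix $\widehat\Sigma=VV^\top/n$ has leading eigenvalue at least $1/m$, and $\|\widehat\Sigma-\Sigma\|\le2d+o(1)$. Evaluating $\langle q,(\widehat\Sigma-\Sigma)k\rangle$ and using Lemma 3(ii), we obtain
$$\beta(t)\le\frac{Cd(t)+o(1)}{\min\{t,1\}}. \tag{19}$$

Write $\widetilde Z=Z_{k,\tilde q}$ and $\Xi=\langle\nabla U_u-\nabla U_k,\widetilde Z\rangle$. Since $Z_{u,q}=\widetilde Z-(\nabla U_u-\nabla U_k)+O(\rho\beta)$,
$$P=-\int\|\nabla U_u-\nabla U_k\|^2d\mu_s+\int\Xi\,d\mu_s+O(\rho\alpha\beta). \tag{20}$$
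We need two estimates:
$$\Big|\int\Xi\,d(\mu_s-\nu_s)\Big|\le C_T\,\alpha d,\qquad\int\|\nabla U_u+\nabla U_{Ru}-2\nabla U_k\|\,d\omega\le C\alpha^2. \tag{21}$$

For the first, compare $\Xi$ at $Y_s(v)$ and $X_s(v)$. Suppose $\langle k,Y_s(v)\rangle$ is farther than $\alpha+d$ from both breakpoints. Then only one affine piece of $h'$ is involved along the arc joining these points, so the difference is at most $C\alpha d$. By (12), the remaining $v$ have measure at most $C_T(\alpha+d)$. For them the difference is at most $C\min\{\alpha,d\}$, because $\Xi$ is bounded by $C\alpha$ and is $C$-Lipschitz.

For the second, note that $\|u+Ru-2k\|=\alpha^2$. If $y$ is farther than $\alpha$ from both breakpoints, the three gradients are values of one quadratic polynomial at $u$, $Ru$ and $k$. The integrand is then $O(\alpha^2)$. Elsewhere it is $O(\alpha)$, on a set of measure $O(\alpha)$.

By $R$-invariance,
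$$\int\Xi\,d\nu_s=\tfrac12\int\langle\nabla U_u+\nabla U_{Ru}-2\nabla U_k,\ \widetilde Z\rangle\,d\nu_s. \tag{22}$$
Together with (20) and (21), this gives
$$P\le C_T(\alpha^2+\beta^2+d^2)\qquad(s\le T). \tag{23}$$

For $s\le1$ there is a sharper bound. The densities of $\mu_s$ and $\nu_s$ are $1+O(s)$. By (21), replacing $\nu_s$ by $\omega$ and $\widetilde Z$ by $-\nabla U_k$ in (22) costs $O((s+\rho)\alpha^2)$. The resulting expression is
$$\int\langle\nabla U_k-\nabla U_u,\nabla U_k\rangle\,d\omega=\tfrac12\int\|\nabla U_u-\nabla U_k\|^2d\omega,$$
because $\nabla U_u$ and $\nabla U_k$ have the same $L^2(\omega)$ norm. By (16) and Jensen's inequality, $\int\|\nabla U_u-\nabla U_k\|^2d\omega\ge\lambda^2\alpha^2$. Thus (20) yields
$$P\le-\big(\lambda^2/2-C(s+\rho)\big)\alpha^2+C\alpha(d+\rho\beta)\qquad(s\le1). \tag{24}$$

**Step 4: the interval $[0,t_0]$.** Let $\|\cdot\|_2$ be the norm of $L^2(0,t_0)$. Hardy's inequality and (18) give
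$$\|d/t\|_2\le C(\|\alpha\|_2+\rho\|\beta\|_2).$$
Since $\beta\le1$, (19) gives $\|\beta\|_2\le C\|d/t\|_2+o(1)$. For small $\rho$, therefore,
$$\|\beta\|_2\le C\|\alpha\|_2+o(1),\qquad\|d\|_2\le Ct_0\|\alpha\|_2+o(1).$$

The left side of (17) vanishes at $t=t_0$. By (24),
$$\big(\lambda^2/2-C(t_0+\rho)\big)\|\alpha\|_2^2\le o(1),$$
where $C$ does not depend on $t_0$ or $\rho$. Choose $t_0$ and then $\bar\rho$ so that the bracket is positive and Lemma 3 applies. Then $\|\alpha\|_2+\|\beta\|_2=o(1)$.

**Step 5: the interval $[t_0,T]$.** Put $S(t)=\int_0^t(\alpha^2+\beta^2)\,ds$, so that $S(t_0)=o(1)$. By (18) and (19), $d^2+\beta^2\le C_TS+o(1)$.

The function $U_u-U_k$ is $C\alpha$-Lipschitz. As long as $\alpha\le\kappa_T$, Lemma 3(iii), (17) and (23) give
$$\kappa_T\alpha^2\le C\alpha d+C_TS+o(1).$$
Hence $\dot S\le C_TS+o(1)$. By Gronwall's inequality, $\alpha,\beta,d=o(1)$ until $\alpha$ first exceeds $\kappa_T$.

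Since $\alpha(t_0)=0$, it remains to exclude a jump of $u$. By $R$-invariance, $\int h'(y-c)\,\Pi_kv\,d\nu_t=0$. So $\alpha+d=o(1)$ implies $\|\Pi_uG_0\|=o(n)$, and then (15) gives $\|u^+-u\|=o(1)$. Thus $\alpha$ never exceeds $\kappa_T$ on $[t_0,T]$. ∎

## Appendix E. Proof of Theorem 2

Replacing each $v_j$ by $x_j^\natural v_j$ reduces the theorem to $x^\natural=e$ and preserves the law of the start. By Lemma 2(i), it suffices to prove both conclusions with $\eta=o(1)$ along the sequences of Proposition 1. We may again pass to subsequences. Constants may now depend on $\rho_0$.

**Step 1: two equal clusters form.** Let $T_n\to\infty$ so slowly that Proposition 1 holds with $T=T_n$. By Lemma 1, some step $l_0$ with time in $[T_n/2,T_n]$ satisfies
$$\operatorname{avg}\|Z_{u,q}(v_j)\|^2=o(1).$$
Rotate so that $k$ does not depend on $n$. Pass to a subsequence along which $q$, $M_t/\|M_t\|$ and the empirical law of the $v_j$, all taken at $l_0$, converge.

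The limiting law $\nu$ is $R$-invariant, the limiting $q$ is orthogonal to $k$, and $Z_{k,q}=0$ on the support of $\nu$. By Lemma 3(i), $y\in[0,c]$ on this support. By (14), the law of $\mathcal N(\Pi_kv)$ under $\nu$ has as its support the unit sphere of a subspace $W\subseteq k^\perp$. Since $q$ is a leading eigenvector of $\int vv^\top d\nu$, we have $q\in W$.

The equation $\Pi_kZ_{k,q}(v)=0$ says that $\Pi_kv$ is an eigenvector of $qq^\top$. Hence $W=\operatorname{span}q$, and $\langle q,v\rangle^2=1-y^2$ on the support of $\nu$. Equation (13) then gives
$$h'(y-c)+2\rho_0y=0.$$
So $y$ equals the unique minimizer $y_*\in(0,c)$ of $h(y-c)+\rho_0y^2$.

Thus $\nu$ gives mass $1/2$ to each of the points
$$a_\pm=y_*k\pm\sqrt{1-y_*^2}\,q.$$
There are disjoint index sets $J_\pm$, each of size $n/2-o(n)$, whose columns lie within a positive distance $\varepsilon=o(1)$ of $a_\pm$. Since $y_*>0$, this proves (i). Moreover,
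$$\Psi_{l_0}\to h(y_*-c)/\rho_0+y_*^2<c^2\le1/16.$$
By Lemma 1, $\Psi_l\le1/16$ for all $l\ge l_0$.

**Step 2: the clusters persist.** At each step, every $v_j$ undergoes the same map $v\mapsto\mathcal N(G(v))$, where
$$G(v)=Lv-h'(\langle u,v\rangle-c)\,u+2\rho_l\langle q,v\rangle q.$$
Move the centers $a_\pm$ by this map too. Let $d_l$ be the largest distance from a column in $J_\pm$ to its center. We argue as long as $d_l\le\sqrt\varepsilon$, and show that in fact $d_l\le C\varepsilon$.

We have $VV^\top/n=\frac12(a_+a_+^\top+a_-a_-^\top)+o(1)$. So $\Psi_l\le1/16$ gives $|\langle a_+,a_-\rangle|\ge7/8-o(1)$. This inner product is negative at $l_0$. While it is negative, $q=\pm\mathcal N(a_+-a_-)+o(1)$, and the numbers $\langle q,a_\pm\rangle$ have opposite signs. The bound $\Psi_l\le1/16$ then gives, for each center $a$ and $y=\langle u,a\rangle$,
$$\langle q,a\rangle^2\ge\tfrac{15}{16}-o(1),\qquad h(y-c)\le\big(\tfrac18+o(1)\big)\rho_l. \tag{25}$$
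With $q$ held fixed, a step preserves the sign of $\langle q,a\rangle$ and lowers its modulus by at most $O(1/L)$. Hence $\langle a_+,a_-\rangle$ stays negative.

Let $v$ be a column in the cluster of $a$. Since $0\le h''\le1/\delta\le L$, (25) gives
$$\|G(v)-G(a)\|\le\Big(L+\big(\tfrac12+o(1)\big)\rho_l\Big)\|v-a\|.$$
Taking inner products with $v$ and $a$, we also get
$$\min\{\|G(v)\|,\|G(a)\|\}\ge L+\big(\tfrac{15}8-o(1)\big)\rho_l-|h'(y-c)|.$$
Call a step *bad* if $|h'(y-c)|>\rho_l$ at one of the centers. By (2), $d_{l+1}\le d_l$ at a step that is not bad, and $d_{l+1}\le(1+C/L)d_l$ at a bad step.

At a bad step, $\rho_l<1$. The inequality $zh'(z)\le2h(z)$ and (25) give $|y-c|\le\frac14+o(1)$ at the center concerned. Hence $|y|\le\frac12+o(1)$, and
$$\|Z_{u,q}(a)\|\ge|h'(y-c)|\sqrt{1-y^2}-2\rho_l\sqrt{1-\langle q,a\rangle^2}\ge\rho_l/3.$$
Here $Z_{u,q}$ is taken with the current penalty. The same bound holds, up to $o(1)$, for the $n/2-o(n)$ columns of that cluster. By Lemma 1, each bad step lowers $\Psi$ by at least $\kappa/L$.

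There are therefore at most $CL$ bad steps in the whole run. It follows that
$$d_l\le(1+C/L)^{CL}\varepsilon\le C'\varepsilon<\sqrt\varepsilon,$$
so the argument applies to every $l\ge l_0$.

Every later rounding $x$ is thus constant on each of $J_+$ and $J_-$, with opposite values on the two sets. Hence $\langle x,e\rangle=o(n)$, which proves (ii). ∎
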